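\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumerate}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\R{{\mathbb{R}}}
\def\P{{\mathbb{P}}}
\def\bX{\mathbf{X}}
\def\bV{\mathbf{V}}
\def\bz{\mathbf{z}}
\def\be{\boldsymbol{\epsilon}}
\def\G{\mathcal{G}}
\def\wh{\widehat}
\def\wt{\widetilde}

\begin{document}

\title{High-dimensional LASSO-type $M$-estimators with discontinuous losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fixed dimension, $M$-estimators whose loss has a jump typically converge at the rate $n^{-1/3}$. We show that this obstruction disappears for $\ell_1$-penalized estimators when the number $d$ of covariates exceeds $n^{1+\alpha}$. In linear regression with a smooth error density and Gaussian or suitable bounded covariates, the global minimizer has sup-norm error of order $\sqrt{\log(d)/n}$ for bounded losses that need not satisfy any continuity or entropy condition. After thresholding, it attains the $\ell_1$-rate $s_0\sqrt{\log(d)/n}$. It can therefore beat, by a power of $n$, the oracle that minimizes the same loss on the true support. The result is false for $d\le n^{1-\alpha}$. In mode regression, an unpenalized coefficient becomes $\sqrt n$-consistent and asymptotically normal. In a Gaussian single index model, the thresholded $\ell_1$-penalized maximum score estimator converges at the rate $\sqrt{s_0\log(d)/n}$.
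\end{abstract}

\noindent{\large MSC 2020 subject classifications:} Primary 62F12; 62J07.

\smallskip
\noindent{\large Key Words:} Lasso; High-dimensional regime; Cube-root asymptotics; Mode regression; Maximum score.

\section{Introduction}

Let $\{(Y_i,X_i)\}_{i=1}^n$ be an i.i.d.\ sample from the linear model $Y=X^\top\theta_0+\epsilon$, where $\theta_0\in\R^d$ has $s_0$ nonzero coordinates. Given a loss $\rho$ and a penalty level $\lambda_n>0$, the \textit{lasso-type $M$-estimator} is
\begin{equation}\label{est}
\wh\theta\in\argmin_{\theta\in\R^d}\Big\{\frac1n\sum_{i=1}^n\rho(Y_i-X_i^\top\theta)+\lambda_n|\theta|_1\Big\}.
\end{equation}
Unless stated otherwise, we work in the regime
\begin{equation}\label{regime}
n\to\infty\qquad\text{and}\qquad n^{1+\alpha}\le d\le\exp(n^{1/3}),
\end{equation}
for a fixed $\alpha>0$, and we write $a_n=\sqrt{\log(d)/n}$. For the square loss, $\wh\theta$ estimates all the coordinates of $\theta_0$ at the rate $a_n$ \citep{lounici}. This paper asks how much regularity the loss needs for this to remain true.

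The theory of \eqref{est} was first built for convex losses \citep{vdg,brt,negahban}, and then for smooth nonconvex losses on bounded parameter sets \citep{loh,mei}. \citet{bp} showed that the global minimizer requires neither convexity nor a bounded parameter set. Besides identification, local curvature of the true risk and a uniform law of large numbers, they keep one regularity condition. The increments of the centered empirical risk must be at most of order $\sqrt{\log(nd)/n}\,|\theta-\theta_0|_1$, which they verify for Lipschitz losses.

There is a good reason to believe that some such condition is necessary. The loss $\rho(u)=1\{|u|>1\}$ defines \textit{mode regression} \citep{chernoff,lee}, and the $0$--$1$ loss defines the \textit{maximum score} estimator \citep{manski}. Both converge at the rate $n^{-1/3}$, with a non-Gaussian limit, even when the support of $\theta_0$ is fixed and known \citep{kp}. The high-dimensional literature is in line with this. \citet{mbr} obtain the rate $(s_0\log(d)/n)^{1/3}$, up to logarithms, for the maximum score estimator with an $\ell_0$-type penalty. To go faster, one usually changes the loss, either by smoothing it \citep{horowitz,feng} or by using a convex surrogate \citep{pv}. See also \citet{liu} on $\sqrt n$-consistent estimation in the maximum score model.

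We prove that, in the regime \eqref{regime}, the loss can be left as it is. Our contributions are the following.
\begin{enumerate}[(i)]
\item (no smoothness of the loss) Let $\rho$ be any bounded lower semicontinuous function with limits at $\pm\infty$, whose true risk is identified and locally curved. Then $|\wh\theta-\theta_0|_\infty=O_P(a_n)$, and a thresholded version of $\wh\theta$ has $\ell_1$-error $O_P(s_0a_n)$ (Theorem \ref{th:rate}). In mode regression with fixed $s_0$, the lasso thus beats the oracle $M$-estimator by a factor $n^{1/6}/\sqrt{\log d}$.
\item (Gaussian limit) In mode regression, a coefficient which is left unpenalized is $\sqrt n$-consistent and asymptotically normal, with an explicit influence function (Theorem \ref{th:clt}). This holds even if all the other covariates are pure noise.
\item (role of the dimension) The improvement is caused by the high dimension. The conclusion of (i) fails by a power of $n$ when $d\le n^{1-\alpha}$ (Proposition \ref{prop:limits}).
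\end{enumerate}
We also apply the theory to the maximum score estimator in a Gaussian single index model, and obtain the rate $\sqrt{s_0\log(d)/n}$ (Theorem \ref{th:score}).

The mechanism is as follows. When $d\gg n$, any small change in the vector of residuals can be undone by a change of $\theta$ with small $\ell_1$-norm. This is the \textit{quotient property} of random matrices \citep{gluskin,lprt,woj}. Once minimized over all directions but one, the criterion is therefore a Lipschitz function of the residuals, whatever the loss. It also has bounded differences, since the loss is bounded. Our main technical result, Theorem \ref{th:key}, combines these two facts. It shows that the profiled criterion follows the true risk down to the scale $a_n^2$, far below the scale $n^{-1/2}$ of its own fluctuations. The proof borrows the interpolation device of Maurey and Pisier \citep{pisier}, leave-one-out comparisons in the spirit of \citet{elkaroui}, and progressive validation \citep{blum}.

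These results come at a price. We ask more of the errors and of the covariates than \citet{bp} do. Like them, we study the global minimizer and make no claim about computing it. The rates themselves can be reached by convex methods in our models. What is new, to our knowledge, is that the discontinuous criterion reaches them too.

A related literature studies the side effects of overfitting. Noise covariates act on least squares as a ridge penalty \citep{kobak}. For Gaussian designs, \citet{zhou} bound the risk associated with a Moreau envelope of the loss by the training error plus a complexity term. We use their inequality in the proof of Theorem \ref{th:clt}. Its remainder is of order $n^{-1/2}$ on the scale of the risk, so it does not give the rates above.

\medskip
\noindent\textbf{Outline.} Section \ref{sec.hl} contains the general results and Section \ref{sec.suff} gives simple conditions under which their assumptions hold. Section \ref{sec.app} is devoted to applications, and Section \ref{sec.ccl} lists open questions. All proofs are in the Appendix.

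\medskip
\noindent\textbf{Notations.} We write $|\cdot|_q$ for the $\ell_q$-norm of a vector and $\|\cdot\|_q$ for the $L^q$-norm of a random variable. The canonical basis of $\R^d$ is $(e_j)$. The $j$th coordinate of $X$ is $X^{(j)}$, and $X^{(-j)}$ collects the others. The $n\times d$ matrix with rows $X_i^\top$ is $\bX$, and $\be=(\epsilon_1,\dots,\epsilon_n)^\top$. Real functions act on vectors coordinatewise. The positive constants $c$ and $C$ may change from line to line. They depend only on $\alpha$ and on the fixed objects $\rho,f,M,\kappa$ introduced below.

\section{High-level results}\label{sec.hl}

It is convenient to index the empirical and true risks by $\delta=\theta-\theta_0$:
$$\wh R(\delta)=\frac1n\sum_{i=1}^n\rho(\epsilon_i-X_i^\top\delta),\qquad R(\delta)=E[\rho(\epsilon-X^\top\delta)].$$
The loss $\rho$, the law of $\epsilon$ and the constant $M\ge1$ below do not depend on $n$.

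\begin{Assumption}\label{as:loss}
The loss $\rho:\R\to[0,1]$ is lower semicontinuous and has limits at $-\infty$ and $+\infty$.
\end{Assumption}

Lower semicontinuity is the usual condition for the minimum in \eqref{est} to be attained. The loss may have infinitely many jumps and unbounded variation.

\begin{Assumption}\label{as:noise}
The error $\epsilon$ is independent of $X$. It has a positive, twice continuously differentiable density $f$ with $|(\log f)''|\le M$.
\end{Assumption}

Gaussian, logistic, Student and Cauchy errors are covered.

\begin{Assumption}\label{as:design}
The vector $X$ is centered and the eigenvalues of $\Sigma=E[XX^\top]$ lie in $[1/M,M]$. Moreover, one of the following holds.
\begin{itemize}
\item[(G)] $X$ is Gaussian.
\item[(B)] $|X|_\infty\le M$, $E[e^{X^\top v}]\le e^{M^2|v|_2^2/2}$ for all $v\in\R^d$, and $\mathrm{Var}(X^{(j)}|X^{(-j)})\ge1/M$ almost surely for all $j$.
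\end{itemize}
\end{Assumption}

\subsection{Reduction of the parameter space}

The next condition merges the identification and local curvature conditions of \citet{bp}.

\begin{Assumption}\label{as:risk}
There is $\kappa>0$ such that $R(\delta)-R(0)\ge\kappa(|\delta|_2^2\wedge1)$ for all $n$ and all $\delta\in\R^d$.
\end{Assumption}

We measure the size of $\delta$ with the norm $N(\delta)=|\delta|_2+a_n|\delta|_1$.

\begin{Proposition}\label{prop:loc}
Let Assumptions \ref{as:loss}--\ref{as:risk} hold and let $\nu>0$. There is $c_\nu>0$ such that, with probability going to $1$, every $\delta$ with $a_n|\delta|_1\le c_\nu$ satisfies
\begin{itemize}
\item[(i)] $\wh R(\delta)\ge R(\delta)-\nu$;
\item[(ii)] if $\wh R(\delta)\le\wh R(0)+c_\nu$, then $N(\delta)\le\nu$.
\end{itemize}
\end{Proposition}

As observed by \citet{bp}, the penalty alone forces $|\wh\theta|_1\le\lambda_n^{-1}+|\theta_0|_1$. Hence $N(\wh\theta-\theta_0)$ is below any given constant when $\lambda_n/a_n$ is large enough and $\lambda_n|\theta_0|_1$ is small enough. We shall not need it to go to $0$, and in general it does not.

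\subsection{Growth of the profiled criterion}

For $u\in\R^n$, let $|u|_\circ=|u|_2/\sqrt{\log d}$ in case (G), and $|u|_\circ=(|u|_2/\sqrt{\log d})\vee|u|_\infty$ in case (B). Part (ii) of the next proposition is the quotient property. It is classical for independent entries \citep{gluskin,lprt}, and we adapt the proof to our designs.

\begin{Proposition}\label{prop:quot}
Let Assumption \ref{as:design} hold and let $J\subset\{1,\dots,d\}$ have at least $d/2$ elements. With probability at least $1-Cd^{-2}$,
\begin{itemize}
\item[(i)] $|\bX\gamma|_2\le C\sqrt n\,N(\gamma)$ for all $\gamma\in\R^d$;
\item[(ii)] every $u\in\R^n$ equals $\bX\gamma$ for some $\gamma$ supported on $J$ with $N(\gamma)\le Ca_n|u|_\circ$.
\end{itemize}
If $X\sim\mathcal N(0,I_d)$ and $\nu>0$ is fixed, then, with probability going to $1$,
\begin{itemize}
\item[(iii)] every $u\in\R^n$ equals $\bX\gamma$ for some $\gamma$ supported on $J$ with $|\gamma|_1\le(1+\nu)|u|_2/\sqrt{2\log(d/n)}$.
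\end{itemize}
\end{Proposition}

We now single out a direction $v$ and profile the criterion over a subspace $H$. A pair $(v,H)$, made of a unit vector and a linear subspace of $\R^d$, is called \textit{admissible} if $H$ contains at least $d/2$ of the vectors $e_j$, if
$$E\big[X^\top v\,\big|\,(X^\top\gamma)_{\gamma\in H}\big]=0,$$
and, in case (B), if $|v|_1\le M$. In view of Section \ref{sec:class}, we allow any deterministic penalty $\Pi:H\to[0,\infty)$ such that
\begin{equation}\label{pen}
\Pi(0)\le1\qquad\text{and}\qquad|\Pi(\gamma)-\Pi(\gamma')|\le\lambda_n|\gamma-\gamma'|_1+2|\gamma-\gamma'|_2 .
\end{equation}

\begin{Theorem}\label{th:key}
Under Assumptions \ref{as:loss}--\ref{as:risk}, there are constants $\eta\in(0,1]$, $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $\lambda_n\ge a_n$, let $(v,H)$ be admissible and let $\Pi$ satisfy \eqref{pen}. Then, with probability at least $1-Cd^{-2}$,
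$$\wh R(tv+\gamma)+\Pi(\gamma)\ \ge\ \inf_{H}(\wh R+\Pi)+\frac\kappa2t^2-C\lambda_n^2$$
for all $|t|\le\eta$ and all $\gamma\in H$ with $N(\gamma)\le\eta$.
\end{Theorem}

This inequality takes the place of the increment condition of \citet{bp}. For a loss with a jump, it would be false with $H=\{0\}$, because $\wh R(tv)-\wh R(0)$ then fluctuates on the scale $\sqrt{|t|/n}$.

\subsection{Rate of convergence}

To apply Theorem \ref{th:key} to every coordinate, we ask that the regression of each covariate on the others be linear, with summable coefficients.

\begin{Assumption}\label{as:lin}
For each $j$ there is $v_j\in\R^d$, with $j$th coordinate equal to $1$ and $|v_j|_1\le M$, such that $E[X^\top v_j|X^{(-j)}]=0$.
\end{Assumption}

\begin{Theorem}\label{th:rate}
Under Assumptions \ref{as:loss}--\ref{as:lin}, there are positive constants $K_0,c_0,C_0$ such that, if $\lambda_n\ge K_0a_n$ and $\lambda_n|\theta_0|_1\le c_0$, then, with probability going to $1$, every solution of \eqref{est} satisfies
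$$|\wh\theta-\theta_0|_\infty\le C_0\lambda_n .$$
On this event, the thresholded estimator $\wt\theta_j=\wh\theta_j1\{|\wh\theta_j|>C_0\lambda_n\}$ vanishes outside the support of $\theta_0$ and satisfies
$$|\wt\theta-\theta_0|_q\le2C_0\,s_0^{1/q}\lambda_n\qquad\text{for all }q\ge1 .$$
It has the same signs as $\theta_0$ if the nonzero $|\theta_{0j}|$ exceed $2C_0\lambda_n$.
\end{Theorem}

With $\lambda_n=K_0a_n$, we get the rates $s_0\sqrt{\log(d)/n}$ in $\ell_1$-norm and $\sqrt{s_0\log(d)/n}$ in $\ell_2$-norm. The latter is the minimax rate of sparse Gaussian regression \citep{rwy}. When $|\theta_0|_2$ is bounded, the condition on $\lambda_n|\theta_0|_1$ holds as soon as $s_0\log(d)/n$ is small. The last statement bears on the variable selection question raised by \citet{bp}, and involves no incoherence condition.

\section{Sufficient conditions}\label{sec.suff}

\subsection{Conditions on the true risk}

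\begin{Proposition}\label{prop:risk}
Let Assumptions \ref{as:loss}--\ref{as:design} hold. Suppose that
\begin{itemize}
\item[(i)] $\rho$ is even, and is nondecreasing and not constant on $(0,\infty)$;
\item[(ii)] $f$ is even and $f'<0$ on $(0,\infty)$.
\end{itemize}
Then Assumption \ref{as:risk} holds.
\end{Proposition}

The curvature comes from the density of the errors, so no derivative of $\rho$ is involved.

\subsection{Conditions on the covariates}

\begin{Proposition}\label{prop:cov}
Assumptions \ref{as:design} and \ref{as:lin} hold, for some $M$, in each of the following cases, where all bounds are uniform in $n$.
\begin{itemize}
\item[(i)] $X\sim\mathcal N(0,\Sigma)$, the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, and $\max_j|\Sigma^{-1}e_j|_1$ is bounded.
\item[(ii)] The $X^{(j)}$ are independent, centered and bounded, with variances bounded away from $0$.
\item[(iii)] $(X^{(j)})_j$ is a symmetric stationary Markov chain on $\{-1,1\}$ with a fixed lag-one correlation $r\in(-1,1)$.
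\end{itemize}
\end{Proposition}

\section{Applications}\label{sec.app}

\subsection{Robust regression}

Consider symmetric unimodal errors as in Proposition \ref{prop:risk} and a design from Proposition \ref{prop:cov}. Theorem \ref{th:rate} then applies to every lower semicontinuous loss which is a bounded, nontrivial, nondecreasing function of $|u|$, from Tukey's bisquare to an indicator. The indicator is the most instructive case.

\begin{Assumption}\label{as:mode}
We have $\rho(u)=1\{|u|>1\}$ and $X\sim\mathcal N(0,I_d)$. Assumption \ref{as:noise} holds, $f$ is even and $f'<0$ on $(0,\infty)$.
\end{Assumption}

Let the nonzero part of $\theta_0$ be fixed. The oracle, which minimizes the empirical risk over the true support, then has a nondegenerate limit at the rate $n^{-1/3}$ \citep{kp}. The estimator $\wt\theta$ does not know the support, and it converges at the rate $\sqrt{\log(d)/n}$. The next proposition shows that both the high dimension and the thresholding step are needed.

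\begin{Proposition}\label{prop:limits}
Let Assumption \ref{as:mode} hold and let $\lambda_n=Ka_n$ for an arbitrary fixed $K>0$.
\begin{itemize}
\item[(i)] Suppose that $d\to\infty$ and $d\le n^{1-\alpha}$, instead of \eqref{regime}. Then, with probability going to $1$,
$$|\wh\theta-\theta_0|_\infty\ge\frac{n^{-1/3}d^{-1/6}}{\log^2n}\ge\frac{n^{-1/2+\alpha/6}}{\log^2n}.$$
\item[(ii)] Under \eqref{regime}, if $\lambda_n|\theta_0|_1\to0$, there is $c_K>0$ such that $|\wh\theta-\theta_0|_1\ge c_K\sqrt{n/\log d}$ with probability going to $1$.
\end{itemize}
\end{Proposition}

By (i), the exponent $1$ in \eqref{regime} is critical. By (ii), the $\ell_1$-bound of \citet{bp} does not extend to $\wh\theta$ itself, whose $\ell_1$-error diverges. The estimator has many small spurious coordinates, and these are what smooths the criterion.

\subsection{Asymptotic normality in mode regression}

Under Assumption \ref{as:mode}, the smoothing can be identified exactly. Suppose that the first coefficient is of special interest and is not penalized:
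\begin{equation}\label{est1}
\wh\theta\in\argmin_{\theta\in\R^d:\,|\theta_1|\le T}\Big\{\frac1n\sum_{i=1}^n1\{|Y_i-X_i^\top\theta|>1\}+\lambda_n\sum_{j\ge2}|\theta_j|\Big\},
\end{equation}
where $T$ and $\theta_{01}\in(-T,T)$ are fixed. Let $\psi=-f'/f$ and, for $h\ge0$, define
$$\varphi_h(u)=\mathrm{sign}(u)(|u|-1)\,1\{1<|u|\le1+h\},\qquad\beta(h)=\|\varphi_h(\epsilon)\|_2 .$$

\begin{Theorem}\label{th:clt}
Let Assumption \ref{as:mode} hold. Take $\lambda_n=K\sqrt{2\log(d/n)/n}$ with $K$ fixed and large enough, and suppose that $\lambda_n|\theta_0|_1\to0$. The equation $2\beta(h)=Kh^2$ has a unique solution $h>0$, and the estimator \eqref{est1} satisfies
$$\sqrt n(\wh\theta_1-\theta_{01})=\frac1{E[\varphi_h(\epsilon)\psi(\epsilon)]}\,\frac1{\sqrt n}\sum_{i=1}^nX_i^{(1)}\varphi_h(\epsilon_i)+o_P(1).$$
In particular, it is asymptotically normal with mean $0$ and variance $\beta(h)^2/E[\varphi_h(\epsilon)\psi(\epsilon)]^2$.
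\end{Theorem}

Thus $\wh\theta_1$ behaves like the $M$-estimator based on the Moreau envelope
$$\bar\rho_h(u)=\inf_{x\in\R}\{\rho(u-x)+x^2/h^2\}=\frac{(|u|-1)_+^2}{h^2}\wedge1,$$
and the penalty level selects the bandwidth $h$. Take for instance $\theta_0=\theta_{01}e_1$. Without the other covariates, the limit is Chernoff's distribution at the rate $n^{-1/3}$. Adding them, although they are pure noise, yields a Gaussian limit at the rate $n^{-1/2}$.

\subsection{Binary classification}\label{sec:class}

Let now $Y\in\{-1,1\}$ and $\P(Y=1|X)=\sigma(X^\top\theta_0)$, where $|\theta_0|_2=1$ and the link $\sigma$ is unknown. The $\ell_1$-penalized maximum score estimator is
$$\wh\theta\in\argmin_{|\theta|_2=1}\Big\{\frac1n\sum_{i=1}^n1\{Y_iX_i^\top\theta<0\}+\lambda_n|\theta|_1\Big\}.$$

\begin{Assumption}\label{as:class}
We have $X\sim\mathcal N(0,I_d)$. The link $\sigma:\R\to(0,1)$ does not depend on $n$, satisfies $\sigma(-u)=1-\sigma(u)$ and $\sigma'>0$, and $\log\sigma$ has a bounded continuous second derivative.
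\end{Assumption}

The logit and probit links, with any scale, satisfy this assumption.

\begin{Theorem}\label{th:score}
Under Assumption \ref{as:class}, there are positive constants $K_0,c_0,C_0$ such that the following holds if $\lambda_n\ge K_0a_n$ and $\lambda_n\sqrt{s_0}\le c_0$. Let $\wt\theta_j=\wh\theta_j1\{|\wh\theta_j|>C_0\lambda_n\}$. With probability going to $1$, $\wt\theta$ is nonzero, vanishes outside the support of $\theta_0$, and satisfies
$$\Big|\frac{\wt\theta}{|\wt\theta|_2}-\theta_0\Big|_2\le12\,C_0\sqrt{s_0}\,\lambda_n .$$
\end{Theorem}

This does not contradict the slower minimax rates of \citet{mbr} and \citet{feng}, which concern larger, heteroskedastic models. In the present model the cube-root rate of the oracle maximum score estimator is a defect of the method, and Theorem \ref{th:score} shows that the lasso removes it.

\section{Conclusion}\label{sec.ccl}

Several questions remain open. First, we do not know whether Theorem \ref{th:rate} holds without the linearity in Assumption \ref{as:lin}, or with symmetric heteroskedastic errors. Second, the critical window where $d$ is of order $n$ is not covered. Third, Theorem \ref{th:clt} should have counterparts for other losses and designs. Finally, it would be interesting to treat cube-root criteria which are not averages, such as the least median of squares.

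\appendix

\section{Technical reminders}

Throughout the Appendix, $p=\log d$ and $\psi=-f'/f$. Under \eqref{regime}, $a_n=\sqrt{p/n}$ and $\log n\le p\le n^{1/3}$. The dual norm of $|\cdot|_\circ$ is
$$|g|_*=\sqrt p\,|g|_2\ \text{ in case (G)},\qquad|g|_*=\inf_{g=g'+g''}\{\sqrt p\,|g'|_2+|g''|_1\}\ \text{ in case (B)}.$$
In both cases $|g|_*\ge|g|_2$. Let $\xi\in\R^n$ have independent, centered, $C$-sub-Gaussian coordinates, which in case (B) are also bounded by $C$. Then, for deterministic $g$,
\begin{equation}\label{dual}
\|g^\top\xi\|_p\le C|g|_* ,
\end{equation}
because $\|g'^\top\xi\|_p\le C\sqrt p|g'|_2$ and, in case (B), $|g''^\top\xi|\le C|g''|_1$.

\subsection{A moment inequality}

\begin{Lemma}\label{lem:sum}
Let $W_1,\dots,W_n$ be i.i.d.\ with $\|W_1\|_q\le Bq^2$ for all $q\ge2$. Let $\mathcal F$ be a $\sigma$-field given which they are independent, and let $D_i\in[-1,1]$ be $\mathcal F$-measurable. Then
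$$\Big\|\sum_{i=1}^nD_i(W_i-E[W_i|\mathcal F])\Big\|_p\le CB\sqrt{np}.$$
In particular, $\|\sum_iW_i\|_p\le CBn$.
\end{Lemma}

\begin{proof}
By symmetrization and the contraction principle, applied given $\mathcal F$, the norm is at most $2\|\sum_ir_iW_i\|_p$, where the $r_i$ are independent Rademacher variables. Corollary 2 of \citet{latala} bounds the $L^p$-norm of such a sum of i.i.d.\ symmetric variables by $C\sup_{2\le q\le p}(p/q)(n/p)^{1/q}\|W_1\|_q$. The function $\log q+q^{-1}\log(n/p)$ is convex in $\log q$, so it is maximal at $q=2$ or $q=p$. This gives the bound $CB(\sqrt{np}+p^2)$, and $p^2\le\sqrt{np}$.
\end{proof}

\subsection{Conditioning on a perturbed error}

\begin{Lemma}\label{lem:post}
Let Assumption \ref{as:noise} hold.
\begin{itemize}
\item[(i)] The functions $f$ and $f'$ are bounded, and $\|\psi(\epsilon)\|_q\le C\sqrt q$ for $q\ge1$.
\item[(ii)] Let $\zeta$ be centered and independent of $\epsilon$. Suppose that $|\zeta|\le B$, or that $\zeta$ is Gaussian with variance at most $B^2$, where $B\ge1$. Let $U=\epsilon-s\zeta$ with $2MB^2s^2\le1$, and let $\mu=E[\zeta|U]$. Given $U$, the variable $\zeta-\mu$ is sub-Gaussian with variance factor $2B^2$. Moreover $|\mu|\le C_B|s|(1+|\psi(U)|)$, where $C_B$ depends only on $B$ and $M$.
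\end{itemize}
\end{Lemma}

\begin{proof}
(i) Taylor's formula gives $f(u-y)\ge f(u)\exp\{y\psi(u)-My^2/2\}$. Integrating in $u$ yields $E[e^{y\psi(\epsilon)}]\le e^{My^2/2}$. Integrating in $y$ yields $f\le Ce^{-\psi^2/(2M)}$, which bounds $f$ and $f'=-\psi f$.

(ii) Fix $u$ and let $\phi(x)=\log f(u+sx)$. For $a\in[0,1]$, let $Q_a$ be the probability measure with density proportional to $e^{a\phi}$ with respect to the law of $\zeta$, and let $m(a)$ be its mean. Then $m(0)=0$, and $Q_1$ is the law of $\zeta$ given $U=u$.

Each $Q_a$ is sub-Gaussian around its mean with variance factor $2B^2$. In the bounded case this is Hoeffding's lemma. In the Gaussian case, the log-density of $Q_a$ has second derivative at most $-1/(2B^2)$, and we use concentration for strongly log-concave measures \citep[Chapter 5]{ledoux}.

We have $|\phi'(x)|\le|s|(|\psi(u)|+M|sx|)$. If $x$ and $x'$ are independent with law $Q_a$, it follows that
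$$|m'(a)|=\tfrac12\big|E[(x-x')(\phi(x)-\phi(x'))]\big|\le C_B|s|\,(1+|\psi(u)|+|m(a)|).$$
Gronwall's lemma concludes the proof.
\end{proof}

\subsection{A Moreau envelope inequality}

The next lemma is Theorem 1 of \citet{zhou}, with response $\epsilon$ and the single index $e_1$. Their low-dimensional concentration condition follows here from the Vapnik--Chervonenkis theorem. The lemma is only used for Theorem \ref{th:clt}.

\begin{Lemma}\label{lem:zhou}
Let $X\sim\mathcal N(0,I_d)$ be independent of $\epsilon$, let $\ell$ be continuous and let $h>0$. Suppose that $\bar\ell(u)=\inf_x\{\ell(u-x)+x^2/h^2\}$ is a bounded monotone function of $|u|$. Let $\Gamma_n$ be continuous functions with $\P(X^\top\gamma\le\Gamma_n(\gamma)\text{ for all }\gamma)\to1$. Then, uniformly in $\gamma\perp e_1$,
$$\frac1n\sum_{i=1}^n\ell(\epsilon_i-X_i^\top\gamma)\ge E[\bar\ell(\epsilon-X^\top\gamma)]-\frac{\Gamma_n(\gamma)^2}{nh^2}-o_P(1).$$
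\end{Lemma}

\section{Proof of the results of Section \ref{sec.hl}}

\subsection{Proof of Proposition \ref{prop:loc}}

For $L\ge1$, let $\rho_L(u)=\inf_y\{\rho(y)+L|u-y|\}$. This function is $L$-Lipschitz with values in $[0,1]$. It increases to $\rho$ as $L\to\infty$, by lower semicontinuity. For any $T>0$,
$$\sup_{y\in\R}E[(\rho-\rho_L)(\epsilon-y)]\le(\sup f)\int_{-T}^T(\rho-\rho_L)+\sup_{|u|>T}(\rho-\rho_1)(u).$$
The last term goes to $0$ as $T\to\infty$, since $\rho_1(u)\ge\inf_{|y-u|\le1}\rho(y)$ and $\rho$ has limits at $\pm\infty$. We can thus fix $L$ such that the left-hand side is at most $\nu/2$.

Let $\wh R_L$ and $R_L$ be the risks associated with $\rho_L$. Then $\wh R\ge\wh R_L$ and $R_L\ge R-\nu/2$. Let $Z$ be the supremum of $|\wh R_L-R_L|$ over $\{a_n|\delta|_1\le c_\nu\}$. Symmetrization and contraction \citep[Chapter 11]{blm} give
$$E[Z]\le n^{-1/2}+\frac{4Lc_\nu}{a_n}E\Big|\frac1n\sum_{i=1}^nr_iX_i\Big|_\infty\le n^{-1/2}+CLc_\nu .$$
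The bounded differences inequality gives $Z-E[Z]=o_P(1)$. This proves (i) for $c_\nu$ small.

Now use (i) with some $\nu'\le\nu$, together with $\wh R(0)=R(0)+o_P(1)$. Any $\delta$ as in (ii) satisfies $\kappa(|\delta|_2^2\wedge1)\le2\nu'+c_\nu$. Taking $\nu'$ and then $c_\nu$ small proves (ii).

\subsection{Proof of Proposition \ref{prop:quot}}

We use the matrix deviation inequality of \citet{liaw}. Let $\mathbf A$ have $n$ i.i.d.\ isotropic $C$-sub-Gaussian rows, let $\mathcal T$ be a bounded symmetric set, and let $Z\sim\mathcal N(0,I_d)$. Then, with probability at least $1-2e^{-x^2}$,
$$\sup_{y\in\mathcal T}\big||\mathbf Ay|_2-\sqrt n|y|_2\big|\le C\Big(E\sup_{y\in\mathcal T}Z^\top y+x\sup_{y\in\mathcal T}|y|_2\Big).$$
Take $\mathbf A=\bX\Sigma^{-1/2}$, $\mathcal T=\{\Sigma^{1/2}\gamma:|\gamma|_1\le1\}$ and $x^2=2p$. With probability at least $1-2d^{-2}$,
\begin{equation}\label{dev}
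\big|n^{-1/2}|\bX\gamma|_2-|\Sigma^{1/2}\gamma|_2\big|\le Ca_n|\gamma|_1\qquad\text{for all }\gamma\in\R^d .
\end{equation}
This implies (i).

Fix $g$ with $|g|_*=1$ and reveal the columns of $\bX$ indexed by $J$ one at a time. Given the previous columns, the entries of the next one are independent, with variances at least $1/M$. Let $S$ be the inner product of this column with $g$, and let $S'$ be a conditionally independent copy of $S$. We compute conditional moments of order $q\ge2$, up to constant factors. In case (G), $\|S-S'\|_q\asymp\sqrt q|g|_2$. In case (B), the symmetrized entries are bounded by $2M$ and have absolute mean at least $M^{-2}$. By the contraction principle, Jensen's inequality and the moment formula of \citet{hitczenko} for Rademacher sums,
$$\|S-S'\|_q\asymp\Big\|\sum_ig_ir_i\Big\|_q\asymp\inf_{g=g'+g''}\{\sqrt q|g'|_2+|g''|_1\}.$$
In both cases $\|S-S'\|_{2q}\le C\|S-S'\|_q$, and $\|S-S'\|_q\ge c\sqrt{q/p}$ for $q\le p$. The Paley--Zygmund inequality for $|S-S'|^q$ then shows that $|S|\ge c\sqrt{q/p}$ with conditional probability at least $C^{-q}$.

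Since $\log(d/n)\ge\alpha p/(1+\alpha)$, we may take for $q$ a small multiple of $p$. We obtain $|S|\ge c_1$ with conditional probability at least $(n/d)^{1/2}$, for some constant $c_1>0$. Consequently,
$$\P\Big(\max_{j\in J}|g^\top\bX e_j|<c_1\Big)\le\exp\{-(d/2)(n/d)^{1/2}\}\le\exp(-n^{1+\alpha/2}/2).$$
Take a union bound over an $n^{-1}$-net of the unit sphere of $|\cdot|_*$, which has at most $(3n)^n$ points. By (i), the columns have Euclidean norm at most $C\sqrt n$, so the approximation error is at most $Cn^{-1/2}$. Hence, with probability at least $1-Cd^{-2}$,
$$\max_{j\in J}|g^\top\bX e_j|\ge(c_1-Cn^{-1/2})|g|_*\qquad\text{for all }g\in\R^n .$$
This compares the support functions of two convex bodies. It means that every $u$ equals $\bX\gamma$ for some $\gamma$ supported on $J$ with $|\gamma|_1\le|u|_\circ/(c_1-Cn^{-1/2})$. By \eqref{dev}, $|\gamma|_2\le C(n^{-1/2}|u|_2+a_n|\gamma|_1)\le Ca_n|u|_\circ$. This proves (ii).

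If $X\sim\mathcal N(0,I_d)$, then $S\sim\mathcal N(0,1/p)$. Fix $\nu'\in(0,1)$ and let $c_1=(1-\nu')\sqrt{2\log(d/n)/p}$, which is bounded away from $0$. For large $n$, $\P(|S|\ge c_1)\ge(n/d)^{1-\nu'}$, and $d(n/d)^{1-\nu'}\ge n^{1+\alpha\nu'}$. The same argument gives (iii).

\subsection{Proof of Theorem \ref{th:key}}

The proof involves three constants $L\ge1$, $\eta\in(0,1]$ and $A\ge1$, which are chosen in Section \ref{sec:end}. Until then, $C$ does not depend on them. We take $\eta$ small enough for Lemma \ref{lem:post} to apply with $B=M^2$ and $|s|\le\eta$. The terms $o(1)$ are uniform in $(v,H,\Pi,\lambda_n)$.

\subsubsection{The profile}

Let $z_i=X_i^\top v$ and $\bz=(z_i)_{i\le n}$. Let $V_i$ be the orthogonal projection of $X_i$ on $H$, and let $\bV$ have rows $V_i^\top$. For $I\subset\{1,\dots,n\}$ and $u\in\R^n$, define
$$w_I(u)=\min_{\gamma\in H}\Big\{\sum_{i\in I}\rho(u_i-V_i^\top\gamma)+n\Pi(\gamma)+3n\big(N(\gamma)/\eta-1\big)_+\Big\},$$
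and write $w=w_{\{1,\dots,n\}}$. The minimum is attained. We fix a minimizer $\gamma_I$ which is a measurable function of $(u_i,V_i)_{i\in I}$ \citep[Theorem 14.37]{rw}. Comparison with $\gamma=0$ shows that $0\le w_I\le2n$ and $N(\gamma_I)\le2\eta$.

Let $\G$ be the event on which $|\bV\gamma|_2\le C\sqrt nN(\gamma)$ for all $\gamma\in H$, and every $u\in\R^n$ equals $\bV\gamma$ for some $\gamma\in H$ with $N(\gamma)\le Ca_n|u|_\circ$. This event depends only on $\bV$, and $\P(\G)\ge1-Cd^{-2}$ by Proposition \ref{prop:quot}. On $\G$, a change of $u$ can be compensated by a change of $\gamma$ that leaves all the residuals unchanged. By \eqref{pen} and $\lambda_n\ge a_n$, this gives
\begin{equation}\label{lip}
|w_I(u)-w_I(u')|\le n\Lambda|u-u'|_\circ,\qquad\text{where }\Lambda=C\lambda_n/\eta\ge a_n .
\end{equation}
Thus $|\nabla w_I|_*\le n\Lambda$ almost everywhere.

Write $\|Z\|_\G=\|Z1_\G\|_p$. We are going to bound
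$$\big\|w(\be-t\bz)-w(\be)-n\{R(tv)-R(0)\}\big\|_\G$$
for a fixed $|t|\le\eta$. Changing $v$ into $-v$ if necessary, we may assume that $t>0$.

\subsubsection{An auxiliary smoothing}

Let $\tau=Aa_n$ and $b=\lceil Ap\rceil$, so that $\tau\to0$ and $b/n\to0$. We introduce three random objects, independent of each other and of the data.
\begin{itemize}
\item The vector $G\in\R^n$ has i.i.d.\ coordinates with density $k(x)\propto\exp\{-(1-x^2)^{-2}\}$ on $(-1,1)$.
\item The permutation $\pi$ of $\{1,\dots,n\}$ is uniform. We set $I_l=\{\pi(1),\dots,\pi(l)\}$.
\item The integer $m$ is uniform on $\{n-b+1,\dots,n\}$. We set $I=I_m$.
\end{itemize}
The score $S=-k'/k$ satisfies $E[S(G_1)]=0$ and $|S(x)|\le4(1-x^2)^{-3}$. Since $\sup_{y>0}y^{3q/2}e^{-y}\le(Cq)^{3q/2}$, we have $\|S(G_1)\|_q\le Cq^{3/2}$.

Let $E'$ denote integration over $(G,\pi,m)$. It is a contraction for $\|\cdot\|_\G$. Define
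$$F(u)=E'[w_I(u+\tau G)].$$
This function is smooth, and $|\nabla F|_*\le n\Lambda$ on $\G$. We claim that, for $U=\be-s\bz$ with $s\in[0,t]$,
\begin{equation}\label{smooth}
\|F(U)-w(U)\|_\G\le CA^2n\Lambda^2 .
\end{equation}

First, $0\le w-w_I\le b\le2An\Lambda^2$. Next, $\be$ has a density given all the other variables. By the theorems of Rademacher and Fubini, almost surely on $\G$,
$$w_I(U+\tau G)-w_I(U)=\int_0^\tau\nabla w_I(U+xG)^\top G\,dx .$$
Fix $x$ and condition on $(\bV,\bz,I,\be+xG)$. The gradient is then a constant vector $g$, and the $G_i$ are independent and bounded. By Lemma \ref{lem:post}, their conditional means satisfy $|\bar G_i|\le1\wedge C\tau(1+|\psi(\epsilon_i)|)$. Lemma \ref{lem:sum} gives $\||\bar G|_2\|_p\le C\tau\sqrt n$, and hence $\||\bar G|_\circ\|_p\le CA$. Using \eqref{dual} for $G-\bar G$ and the bound $|g^\top\bar G|\le|g|_*|\bar G|_\circ$, we obtain $\|g^\top G\|_\G\le CAn\Lambda$. Since $\tau\le A\Lambda$, this proves \eqref{smooth}.

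\subsubsection{The derivative along the line}

Fix $s\in(0,t]$, and let $U=\be-s\bz$ and $\wt U=U+\tau G$. We study
$$\frac d{ds}F(\be-s\bz)=-\nabla F(U)^\top\bz .$$
Define
$$\mu_i=E[z_i|U_i,V_i],\qquad\chi_i=-E[z_i\psi(\epsilon_i)|U_i,V_i].$$
By admissibility, Lemma \ref{lem:post} applies to $\zeta=z_i$ conditionally on $V_i$. Since $\psi$ is $M$-Lipschitz, we also have $|\chi_i|\le|\mu_i\psi(U_i)|+MsE[z_i^2|U_i,V_i]$. Therefore, for all $q\ge2$,
\begin{equation}\label{mom}
\|\mu_i\|_q\le Cs\sqrt q,\qquad\|\chi_i\|_q\le Csq .
\end{equation}
The vector $\nabla F(U)$ is a function of $(U,\bV)$. Applying \eqref{dual} conditionally on $(U,\bV)$ gives
\begin{equation}\label{t1}
\|\nabla F(U)^\top(\bz-\mu)\|_\G\le Cn\Lambda .
\end{equation}

It remains to study $\nabla F(U)^\top\mu$. Let $D_i=w_I(\wt U)-w_{I\setminus\{i\}}(\wt U)$, which belongs to $[0,1]$. We differentiate the kernel, and use that $w_{I\setminus\{i\}}(\wt U)$ does not depend on $G_i$. This gives $\partial_iF(U)=\tau^{-1}E'[S(G_i)D_i]$. With $W_i=\tau^{-1}\mu_iS(G_i)+\chi_i$, it follows that
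\begin{equation}\label{dec}
-\nabla F(U)^\top\mu=\sum_i\chi_i\rho(U_i)-E'\sum_iW_iD_i+E'\sum_i\chi_i\{D_i-\rho(U_i)\}.
\end{equation}

\noindent\textit{First term.} Given $V_i$, the density of $U_i$ is $f_s(u)=E[f(u+sz_i)|V_i]$. Let $\Psi(u)=E[z_if(u+sz_i)|V_i]$. Both $\Psi$ and $\Psi'=\partial_sf_s$ are integrable, and Bayes' formula gives
$$\mu_i=\frac{\Psi(U_i)}{f_s(U_i)},\qquad\chi_i=\frac{\Psi'(U_i)}{f_s(U_i)} .$$
In particular $E[\chi_i\rho(U_i)]=E\int\rho\,\partial_sf_s=\frac d{ds}R(sv)$. By \eqref{mom} and Lemma \ref{lem:sum},
\begin{equation}\label{t2}
\Big\|\sum_i\chi_i\rho(U_i)-n\frac d{ds}R(sv)\Big\|_p\le Cnsa_n .
\end{equation}

\noindent\textit{Second term.} For a bounded measurable $\phi$, let $\phi_\tau(u)=E[\phi(u+\tau G_1)]$. This function is bounded and has a bounded derivative, so that
$$E[W_i\phi(\wt U_i)|V_i]=\int\Psi\phi_\tau'+\int\Psi'\phi_\tau=0 .$$
Hence, given $\mathcal F=\sigma(\wt U,\bV,\pi,m)$, the $W_i$ are independent and centered. The $D_i$ are $\mathcal F$-measurable. By \eqref{mom}, $\|W_i\|_q\le C(s/\tau)q^2$, and Lemma \ref{lem:sum} yields
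\begin{equation}\label{t3}
\Big\|E'\sum_iW_iD_i\Big\|_p\le C\frac s\tau\sqrt{np}=\frac{Cns}A .
\end{equation}

\noindent\textit{Third term.} Let $\Delta=E'[n^{-1}\sum_i|D_i-\rho(U_i)|]$. Since $|D_i-\rho(U_i)|\le1$, the third term is at most $|\chi|_2\sqrt{n\Delta}$ in absolute value. By \eqref{mom} and Lemma \ref{lem:sum}, $\||\chi|_2^2\|_p\le Cns^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{t4}
\Big\|E'\sum_i\chi_i\{D_i-\rho(U_i)\}\Big\|_\G\le Cns\|\Delta\|_\G^{1/2}.
\end{equation}

\subsubsection{The leave-one-out differences are close to the loss}

Recall $\rho_L$ from the proof of Proposition \ref{prop:loc}, and set
$$\omega(L)=E[(\rho-\rho_L)(\epsilon)]+\sup_{|y|\le1/L}E|\rho(\epsilon+y)-\rho(\epsilon)| .$$
We have $\omega(L)\to0$ as $L\to\infty$. For the first term this is monotone convergence. For the second, we use that $f$ is a bounded density and that translations are continuous in $L^1_{\rm loc}$. If a random variable $y$ is independent of $\epsilon$, then
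\begin{equation}\label{shift}
E|\rho(\epsilon+y)-\rho(\epsilon)|\le\omega(L)+LE|y| .
\end{equation}

Below, the minimizers $\gamma_I$ are evaluated at $u=\wt U$. For $i\in I$, the definition of the two minima gives
$$\rho(\wt U_i-V_i^\top\gamma_I)\le D_i\le\rho(\wt U_i-V_i^\top\gamma_{I\setminus\{i\}}).$$
The left-hand side is at least $\rho_L(\epsilon_i)-L(s|z_i|+\tau+|V_i^\top\gamma_I|)$. Hence, for $i\in I$,
$$|D_i-\rho(U_i)|\le T_i+L|V_i^\top\gamma_I|+T'_{i,I},$$
where
\begin{align*}
T_i&=|\rho(U_i)-\rho(\epsilon_i)|+(\rho-\rho_L)(\epsilon_i)+L(s|z_i|+\tau),\\
T'_{i,I}&=|\rho(\wt U_i-V_i^\top\gamma_{I\setminus\{i\}})-\rho(\epsilon_i)| .
\end{align*}
The indices outside $I$ contribute at most $b/n=o(1)$ to $\Delta$. The $T_i$ are i.i.d., so \eqref{shift} and Lemma \ref{lem:sum} give $\|n^{-1}\sum_iT_i\|_p\le2\omega(L)+CL\eta+o(1)$. On $\G$, we have $n^{-1}\sum_i|V_i^\top\gamma_I|\le CN(\gamma_I)\le C\eta$.

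The terms $T'_{i,I}$ are the reason for deleting observations at random. Given $I$, the index $\pi(m)$ is uniform on $I$. Therefore
$$E'\Big[\frac1n\sum_{i\in I}T'_{i,I}\Big]\le E'[T'_{\pi(m),I_m}]=E'\Big[\frac1b\sum_{l=n-b+1}^nT'_{\pi(l),I_l}\Big].$$
Fix $\pi$ and reveal the triples $(\epsilon_{\pi(l)},X_{\pi(l)},G_{\pi(l)})$ in the order $l=1,\dots,n$. The variables $T'_{\pi(l),I_l}\in[0,1]$ are adapted to this filtration. The vector $\gamma_{I_{l-1}}$ is predictable, with Euclidean norm at most $2\eta$. By \eqref{shift}, the conditional means are at most $\omega(L)+CL(\eta+\tau)$. By the Azuma--Hoeffding inequality, the centered average has $L^p$-norm at most $C\sqrt{p/b}\le CA^{-1/2}$. Altogether,
\begin{equation}\label{t5}
\|\Delta\|_\G\le3\omega(L)+CL\eta+CA^{-1/2}+o(1).
\end{equation}

\subsubsection{End of the proof}\label{sec:end}

Let $\nu=e^{-3}\kappa/2$. Choose $L$ large, then $\eta$ small and $A$ large. By \eqref{t1}--\eqref{t4} and \eqref{t5}, this can be done in such a way that, for all large $n$ and all $s\in(0,\eta]$,
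$$\Big\|\frac d{ds}\{F(\be-s\bz)-nR(sv)\}\Big\|_\G\le Cn\Lambda+\nu ns .$$
From now on $C$ may depend on $L$, $\eta$ and $A$, so that $\Lambda\le C\lambda_n$. Integrating over $[0,t]$ and using \eqref{smooth}, we obtain
$$\big\|w(\be-t\bz)-w(\be)-n\{R(tv)-R(0)\}\big\|_\G\le n(\nu t^2+C\lambda_n^2).$$
By Markov's inequality and Assumption \ref{as:risk}, the bound
\begin{equation}\label{grow}
w(\be-t\bz)-w(\be)\ge n(\kappa t^2/2-C\lambda_n^2)
\end{equation}
holds on $\G$ outside an event of probability $e^{-3p}=d^{-3}$.

Take a union bound over the $2n+1\le d$ points $t=\eta l/n$, $|l|\le n$. With probability at least $1-e^{-n}$ we have $|\bz|_\circ\le|\bz|_2\le C\sqrt n$. By \eqref{lip}, rounding $t$ away from $0$ to this grid then changes the left-hand side of \eqref{grow} by at most $C\sqrt n\Lambda\le Cn\lambda_n^2$. So \eqref{grow} holds for all $|t|\le\eta$ with probability at least $1-Cd^{-2}$.

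Finally, if $\gamma\in H$ and $N(\gamma)\le\eta$, then $n\{\wh R(tv+\gamma)+\Pi(\gamma)\}\ge w(\be-t\bz)$. Since $w(\be)\ge n\inf_H(\wh R+\Pi)$, the theorem follows.

\subsection{Proof of Theorem \ref{th:rate}}

Let $\wh\delta=\wh\theta-\theta_0$ and take $K_0\ge1$ and $c_0\le1$. Comparing $\wh\theta$ with $\theta_0$ in \eqref{est} gives $\wh R(\wh\delta)\le\wh R(0)+c_0$ and $a_n|\wh\delta|_1\le3a_n/\lambda_n\le3/K_0$. By Proposition \ref{prop:loc}, for $K_0$ large and $c_0$ small, $N(\wh\delta)\le\eta/(3M)$ with probability going to $1$.

Fix $j$. Let $v=v_j/|v_j|_2$, $H=\{\gamma:\gamma_j=0\}$ and $\Pi(\gamma)=\lambda_n|\theta_0+\gamma|_1$. The pair $(v,H)$ is admissible and \eqref{pen} holds. We can write $\wh\delta=\wh tv+\wh\gamma$ with $\wh t=|v_j|_2\wh\delta_j$ and $\wh\gamma\in H$. Since $N(v_j)\le2M$, we have $|\wh t|\le\eta$ and $N(\wh\gamma)\le\eta$. By optimality of $\wh\theta$,
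$$\wh R(\wh\delta)+\Pi(\wh\gamma)\le\wh R(\wh\delta)+\lambda_n|\wh\theta|_1+M\lambda_n|\wh t|\le\inf_H(\wh R+\Pi)+M\lambda_n|\wh t| .$$
On the event of Theorem \ref{th:key}, it follows that $\kappa\wh t^2/2\le M\lambda_n|\wh t|+C\lambda_n^2$. Thus $|\wh\delta_j|\le|\wh t|\le C_0\lambda_n$. These $d$ events hold together with probability at least $1-C/d$, which proves the sup-norm bound.

If $\theta_{0j}=0$, this bound gives $\wt\theta_j=0$. Otherwise it gives $|\wt\theta_j-\theta_{0j}|\le2C_0\lambda_n$. The remaining statements follow.

\section{Proof of the results of Section \ref{sec.suff}}

\subsection{Proof of Proposition \ref{prop:risk}}

For almost every $u$, $\rho(u)=\rho(0+)+\int_{(0,\infty)}1\{|u|>a\}\,d\rho(a)$, where $d\rho$ is a nonzero finite measure. The function $r(y)=E[\rho(\epsilon-y)]$ is even. Since $f$ and $f'$ are bounded,
$$r'(y)=\int\{f(y-a)-f(y+a)\}\,d\rho(a),\qquad r''(0)=-2\int f'(a)\,d\rho(a)>0 .$$
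Moreover $r'(y)>0$ for $y>0$, because $|y-a|<y+a$. Hence $r(y)-r(0)\ge c(y^2\wedge1)$. By Assumption \ref{as:design} and the Paley--Zygmund inequality, $\P(|X^\top\delta|\ge c|\delta|_2)\ge c$. The result follows from $R(\delta)=E[r(X^\top\delta)]$.

\subsection{Proof of Proposition \ref{prop:cov}}

In case (i), take $v_j=\Sigma^{-1}e_j/(\Sigma^{-1})_{jj}$. In case (ii), take $v_j=e_j$ and use Hoeffding's lemma.

In case (iii), $\Sigma_{jk}=r^{|j-k|}$, and the eigenvalues of $\Sigma$ lie between $(1-|r|)/(1+|r|)$ and its inverse. For $1<j<d$,
$$E[X^{(j)}|X^{(-j)}]=\frac r{1+r^2}(X^{(j-1)}+X^{(j+1)}).$$
At the two ends, the conditional mean is $r$ times the neighbor. This gives Assumption \ref{as:lin}, and conditional variances at least $1-4r^2/(1+r^2)^2>0$. Finally, let $\xi_1=X^{(1)}$ and $\xi_j=X^{(j)}-rX^{(j-1)}$. These are bounded martingale differences, and $X^\top v=\sum_j\xi_j\sum_{k\ge j}r^{k-j}v_k$. The inequalities of Azuma--Hoeffding and Young show that $X$ is sub-Gaussian.

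\section{Proof of the results of Section \ref{sec.app}}

\subsection{Proof of Proposition \ref{prop:limits}}

\noindent\textit{Proof of (i).} We first exhibit a point where the criterion is small. Let $r=c_1(d/n)^{1/3}$, where $c_1$ is a small constant, and let $J=\{i:1<|\epsilon_i|\le1+r\}$. With probability going to $1$, $cnr\le|J|\le Cnr$. Define
$$g_i=\frac{\mathrm{sign}(\epsilon_i)1\{i\in J\}}{\sqrt{|J|}},\qquad\delta=r\,\frac{\bX^\top g}{|\bX^\top g|_2}.$$
Given $\be$, the matrix $(I_n-gg^\top)\bX$ is independent of $\bX^\top g$. On an enlarged probability space, we can therefore write
$$\bX\delta=rZ+r(|\bX^\top g|_2-g^\top Z)\,g,$$
where $Z\sim\mathcal N(0,I_n)$ is independent of $\be$. With probability going to $1$, the factor in parentheses lies in $[\sqrt d/2,2\sqrt d]$.

Set $x=r\sqrt{d/|J|}$, which is $o(r)$. The residuals at $\delta$ are the $\epsilon_i-rZ_i$, except that those with $i\in J$ are moved toward $0$ by an amount in $[x/2,2x]$. Since $r|Z|_\infty=o_P(1)$, this move increases no loss. It lowers the loss by $1$ when $1<|\epsilon_i-rZ_i|\le1+x/2$. Given $\be$, these events are independent over $i\in J$, and each has probability at least $cx/r$. So at least $c\sqrt{dnr}$ of them occur with probability going to $1$.

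The variable $n^{-1}\sum_i\rho(\epsilon_i-rZ_i)-\wh R(0)$ has mean at most $Cr^2$ and variance at most $Cr/n$. Since $d\to\infty$ and $\sqrt{dr/n}=c_1^{-3/2}r^2$, we obtain, for $c_1$ small,
$$\wh R(\delta)-\wh R(0)\le-c\sqrt{dr/n}+Cr^2+O_P(\sqrt{r/n})\le-2r^2$$
with probability going to $1$. On the ball $\{|\delta|_2\le r\}$, the penalty differs from its value at $0$ by at most $\lambda_n\sqrt d\,r=o(r^2)$. Hence the minimum of the criterion is at least $r^2$ below its value at $\theta_0$.

Now let $r'=(d/n)^{1/3}/\log^2n$. The sets $\{|\epsilon|>1,|\epsilon-X^\top\delta|\le1\}$ and $\{|\epsilon|\le1,|\epsilon-X^\top\delta|>1\}$ form classes of Vapnik--Chervonenkis dimension at most $Cd$. They have probability at most $Cr'$ when $|\delta|_2\le r'$. We apply the relative deviation inequalities \citep[Chapter 4]{vapnik} and use $R\ge R(0)$. With probability going to $1$,
$$\inf_{|\delta|_2\le r'}\wh R(\delta)-\wh R(0)\ge-C\Big(\sqrt{\frac{r'd\log n}n}+\frac{d\log n}n\Big)=-o(r^2).$$
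Therefore $|\wh\theta-\theta_0|_2>r'$, and so $|\wh\theta-\theta_0|_\infty>r'/\sqrt d$.

\medskip
\noindent\textit{Proof of (ii).} Fix $h\in(0,1)$. By Proposition \ref{prop:quot}(ii), there is $\gamma$ with $\bX\gamma=\varphi_h(\be)$ and $\lambda_n|\gamma|_1\le CK\beta(h)+o_P(1)$. Moreover $\wh R(\gamma)=\P(|\epsilon|>1+h)+o_P(1)$ and $\beta(h)\le Ch^{3/2}$. Comparing $\wh\theta$ with $\theta_0+\gamma$ gives
$$\wh R(\wh\theta-\theta_0)\le R(0)-ch+CKh^{3/2}+o_P(1).$$
For $h$ small, the right-hand side is $R(0)-2\nu+o_P(1)$ with $\nu>0$. Since $R\ge R(0)$, Proposition \ref{prop:loc}(i) shows that $a_n|\wh\theta-\theta_0|_1>c_\nu$ with probability going to $1$.

\subsection{Proof of Theorem \ref{th:clt}}

Let $v=e_1$, $H=e_1^\perp$ and $\Pi(\gamma)=\lambda_n\sum_{j\ge2}|\theta_{0j}+\gamma_j|$. Define $\bz$ and $\bV$ as in the proof of Theorem \ref{th:key}. In this proof,
$$w(u)=\min_{\gamma\in H}\Big\{\sum_{i=1}^n\rho(u_i-V_i^\top\gamma)+n\Pi(\gamma)\Big\}.$$
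Then $\wh t=\wh\theta_1-\theta_{01}$ minimizes $t\mapsto w(\be-t\bz)$ over a fixed neighborhood of $0$. We have $\lambda_n\ge cKa_n$ and $|\wh\theta-\theta_0|_1\le3/\lambda_n+2T$. For $K$ large, Proposition \ref{prop:loc} and Theorem \ref{th:key} apply as in the proof of Theorem \ref{th:rate}. They give $|\wh t|\le C\lambda_n$ with probability going to $1$.

Set $q_n=\sqrt{2\log(d/n)}$ and $B(\gamma)=q_n|\gamma|_1/\sqrt n$. Then $\Pi=KB+o(1)$ uniformly on $H$. By Proposition \ref{prop:quot}(iii), $w$ is $(K+o_P(1))\sqrt n$-Lipschitz for the Euclidean norm.

\subsubsection{A scalar problem}

For $x\ge0$, let $\Phi(x)=\P(|\epsilon|>1+x)+K\beta(x)$. For $x>0$,
$$\Phi'(x)=f(1+x)\Big(\frac{Kx^2}{\beta(x)}-2\Big),\qquad\frac{\beta(x)^2}{x^4}=\frac2x\int_0^1y^2f(1+xy)\,dy .$$
The last expression decreases strictly from $\infty$ to $0$. So $2\beta(h)=Kh^2$ has a unique solution $h>0$, and it is the unique minimizer of $\Phi$. Note also that
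\begin{equation}\label{env}
E[\bar\rho_x(\epsilon)]=\P(|\epsilon|>1+x)+\beta(x)^2/x^2 .
\end{equation}

We need three estimates. First, Proposition \ref{prop:quot}(iii) with $u=\varphi_h(\be)$ gives
\begin{equation}\label{up}
w(\be)/n\le\Phi(h)+o_P(1).
\end{equation}
Second, $X^\top\gamma\le q_n|\gamma|_1+|\gamma|_2\,|(|X|-q_n)_+|_2$, and $E|(|X|-q_n)_+|_2^2\le Cn/q_n^3=o(n)$. For $L\ge2/x$, the Moreau envelope of $\rho_L$ with bandwidth $x$ is $\bar\rho_x$, because $\bar\rho_x$ is $L$-Lipschitz. Apply Lemma \ref{lem:zhou} to $\ell=\rho_L\le\rho$. For each $x>0$, uniformly over $\gamma\in H$ with $|\gamma|_2\vee B(\gamma)\le1$, we obtain
\begin{equation}\label{low}
\wh R(\gamma)\ge E[\bar\rho_x(\epsilon-|\gamma|_2Z)]-B(\gamma)^2/x^2-o_P(1),
\end{equation}
where $Z\sim\mathcal N(0,1)$ is independent of $\epsilon$.

Third, Chevet's inequality \citep[Section 8.7]{vershynin} states that
$$E\sup_{\gamma\in\mathcal T}|\bV\gamma|_2\le\sqrt n\sup_{\gamma\in\mathcal T}|\gamma|_2+E\sup_{\gamma\in\mathcal T}X^\top\gamma$$
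for bounded $\mathcal T\subset H$. With Gaussian concentration, it gives, for each $\nu>0$,
\begin{equation}\label{chev}
\sup\{|\bV\gamma|_2/\sqrt n:\ \gamma\in H,\ |\gamma|_2\le\nu,\ B(\gamma)\le\beta(h)+\nu\}\le\beta(h)+2\nu+o_P(1).
\end{equation}

\subsubsection{The gradient of the profile}

Write $\bar\rho_h'=2\varphi_h/h^2$. This is the derivative of $\bar\rho_h$ except at $\pm(1+h)$. We claim that, for any $\nu_n\to0$,
\begin{equation}\label{grad}
\sup_{|u-\be|_2\le\nu_n\sqrt n}|\nabla w(u)-\bar\rho_h'(u)|_2=o_P(\sqrt n),
\end{equation}
where the supremum runs over the points at which $w$ is differentiable.

The proof uses countably many statements in probability. These are \eqref{up}, the bounds \eqref{low}, \eqref{chev} and Proposition \ref{prop:quot}(iii) for rational $x$ and $\nu$, Proposition \ref{prop:loc} with $\nu=1$, and the Glivenko--Cantelli theorem for the $\epsilon_i$. By the subsequence criterion, we may assume that they hold almost surely, and fix an outcome. It is then enough to consider one sequence of differentiability points $u=u_n$ with $|u-\be|_2=o(\sqrt n)$.

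Let $\gamma_u$ attain $w(u)$. Choose $\gamma'\in H$ with $\bV\gamma'=\be-u$ and $B(\gamma')=o(1)$, and set $\gamma=\gamma_u+\gamma'$. Then $\be-\bV\gamma=u-\bV\gamma_u$. Since $w(u)=w(\be)+o(n)$, \eqref{up} gives
\begin{equation}\label{near}
\wh R(\gamma)+KB(\gamma)\le\Phi(h)+o(1).
\end{equation}

\noindent\textit{The norms of $\gamma$.} As $\Phi(h)<\Phi(0)=R(0)$, we have $\wh R(\gamma)\le\wh R(0)$ and $B(\gamma)\le1/K$ for large $n$. For $K$ large, $1/K\le\beta(1)\le1$, and Proposition \ref{prop:loc} gives $|\gamma|_2\le1$. Any limit point of $(|\gamma|_2,B(\gamma))$ is thus of the form $(r,\beta(\bar h))$ with $\bar h\in[0,1]$. By \eqref{low}, \eqref{near} and continuity,
$$E[\bar\rho_x(\epsilon-rZ)]-\beta(\bar h)^2/x^2+K\beta(\bar h)\le\Phi(h)\qquad\text{for all }x>0 .$$
Proposition \ref{prop:risk} applied to $\bar\rho_x$ shows that $E[\bar\rho_x(\epsilon-rZ)]\ge E[\bar\rho_x(\epsilon)]$, with equality only if $r=0$. If $\bar h=0$, letting $x\to0$ gives $\Phi(0)\le\Phi(h)$, which is false. So we can take $x=\bar h$. By \eqref{env}, this gives $\Phi(\bar h)\le\Phi(h)$, with strict inequality if $r>0$. Hence $\bar h=h$ and $r=0$. We have shown that $|\gamma|_2\to0$ and $B(\gamma)\to\beta(h)$.

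\medskip
\noindent\textit{The fitted values.} Let $y=\bV\gamma$. By \eqref{chev}, $|y|_2^2/n\le\beta(h)^2+o(1)$. Together with \eqref{near} and \eqref{env}, this gives
$$\frac1n\sum_{i=1}^n\{\rho(\epsilon_i-y_i)+y_i^2/h^2-\bar\rho_h(\epsilon_i)\}\le o(1).$$
Every summand is nonnegative. Let $y_i^0=\mathrm{sign}(\epsilon_i)(|\epsilon_i|-1)_+$. If $|\epsilon_i-y_i|>1$, the $i$th summand equals
$$\big(1-(y_i^0/h)^2\big)_++y_i^2/h^2 .$$
If $|\epsilon_i-y_i|\le1$, it is at least
$$\big((y_i^0/h)^2-1\big)_++(y_i-y_i^0)^2/h^2,$$
because $y_i^0$ is the projection of $0$ on $[\epsilon_i-1,\epsilon_i+1]$. In both cases it is at least the minimum of $|1-(y_i^0/h)^2|$ and $(y_i-\varphi_h(\epsilon_i))^2/h^2$.

Since $\epsilon$ has a density, the empirical law of the $y_i-\varphi_h(\epsilon_i)$ therefore converges to the point mass at $0$. Its second moment is bounded and $\varphi_h$ is bounded, so $\varphi_h(\be)^\top(y-\varphi_h(\be))=o(n)$. Using the bound on $|y|_2$ again, we get $|y-\varphi_h(\be)|_2=o(\sqrt n)$. Consequently $|\bV\gamma_u-\varphi_h(\be)|_2=o(\sqrt n)$ and $B(\gamma_u)\to\beta(h)$.

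\medskip
\noindent\textit{The gradient.} Let $g=\nabla w(u)$. For $x\in[0,1]$, take $(1-x)\gamma_u$ as a candidate in the definition of $w(u-x\bV\gamma_u)$. By convexity of $\Pi$,
$$w(u-x\bV\gamma_u)\le w(u)-xn\{\Pi(\gamma_u)-\Pi(0)\}.$$
Letting $x\to0$ gives $g^\top\bV\gamma_u\ge nK\beta(h)-o(n)$. Since $|g|_2\le(K+o(1))\sqrt n$, the same lower bound holds for $g^\top\varphi_h(\be)$. Expanding the square, we find
$$|g-K\varphi_h(\be)/\beta(h)|_2^2=o(n).$$
Now $K/\beta(h)=2/h^2$. Moreover $|\varphi_h(u)-\varphi_h(\be)|_2=o(\sqrt n)$, because $\varphi_h$ is bounded, compactly supported and has only two discontinuities. This proves \eqref{grad}.

\subsubsection{Local expansion}

Let $U_s=\be-s\bz$ and $g_s=\nabla w(U_s)-\bar\rho_h'(U_s)$. Let $\Xi$ be the essential supremum of $|g_s|_2/\sqrt n$ over $|s|\le C\lambda_n$. By \eqref{grad}, $\Xi=o_P(1)$. Let $\G$ be the event that $w$ is $2K\sqrt n$-Lipschitz. It depends only on $\bV$ and has probability going to $1$. As $\Xi$ is bounded on $\G$, we have $E[\Xi1_\G]\to0$.

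Almost surely on $\G$,
$$w(\be-t\bz)-w(\be)=-t\,\bz^\top\bar\rho_h'(\be)+\int_0^t\{Q(s)-g_s^\top\mu_s-g_s^\top(\bz-\mu_s)\}\,ds,$$
where $Q(s)=\bz^\top\{\bar\rho_h'(\be)-\bar\rho_h'(U_s)\}$ and $\mu_s=E[\bz|U_s]$. The following bounds are uniform over almost all $|s|\le C\lambda_n$.
\begin{itemize}
\item By Lemma \ref{lem:post}, $|g_s^\top\mu_s|\le C\Xi\sqrt n|s|(\sqrt n+|\psi(\be)|_2+|\bz|_2)=o_P(1)\,n|s|$.
\item Conditioning on $(U_s,\bV)$ gives $E[|g_s^\top(\bz-\mu_s)|1_\G]\le C\sqrt nE[\Xi1_\G]=o(\sqrt n)$.
\item We have $E[\bar\rho_h'(\epsilon-y)]=\int\bar\rho_h'(u)f(u+y)\,du$. Hence $E[Q(s)]=ns(\kappa_h+o(1))$, where $\kappa_h=E[\bar\rho_h'(\epsilon)\psi(\epsilon)]>0$.
\item By dominated convergence, $\mathrm{Var}(Q(s))=o(n)$.
\end{itemize}
Let $\xi(s)=Q(s)-E[Q(s)]-g_s^\top(\bz-\mu_s)$. For $|t|\le C\lambda_n$,
$$\Big|\int_0^t\xi(s)\,ds\Big|\le(1+nt^2)\int_{-C\lambda_n}^{C\lambda_n}\frac{|\xi(s)|}{1+ns^2}\,ds,$$
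and the last integral has expectation $o(1)$ on $\G$. With $Z_n=n^{-1/2}\bz^\top\bar\rho_h'(\be)$, we conclude that, uniformly in $|t|\le C\lambda_n$,
$$w(\be-t\bz)-w(\be)=-\sqrt n\,tZ_n+\frac{\kappa_h}2nt^2+o_P(1)(1+nt^2).$$
Comparing $\wh t$ with $0$ gives $\sqrt n\,\wh t=O_P(1)$. Since $\sqrt n\lambda_n\to\infty$, we can also compare $\wh t$ with $Z_n/(\kappa_h\sqrt n)$. This gives $\sqrt n\,\wh t=Z_n/\kappa_h+o_P(1)$, which is the stated expansion.

\subsection{Proof of Theorem \ref{th:score}}

\noindent\textit{Reduction to Section \ref{sec.hl}.} Let $\rho(u)=1\{u<0\}$ and $\epsilon=YX^\top\theta_0$. The density of $\epsilon$ is $2\phi\sigma$, where $\phi$ is the standard normal density. Let $X^\perp$ be the projection of $X$ on $\theta_0^\perp$. It is symmetric and independent of $(Y,X^\top\theta_0)$. With an independent $Z\sim\mathcal N(0,1)$, the vector $\wt X=-YX^\perp+Z\theta_0$ is therefore $\mathcal N(0,I_d)$ and independent of $\epsilon$. Moreover,
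$$\epsilon-\wt X^\top\delta=YX^\top(\theta_0+\delta)\qquad\text{for all }\delta\perp\theta_0 .$$
Define $\wh R$ and $R$ from $(\epsilon,\wt X)$. Assumptions \ref{as:loss}--\ref{as:design} hold. So does Assumption \ref{as:risk}, because
$$R(\delta)-R(0)=E\int_0^{|\delta|_2|Z|}\phi(u)\{2\sigma(u)-1\}\,du .$$

\noindent\textit{Localization.} Let $\wh{\mathcal E}(\theta)$ and $\mathcal E(\theta)$ be the empirical and true misclassification rates. We have $\lambda_n|\theta_0|_1\le c_0\le1$, and thus $a_n|\wh\theta|_1\le2/K_0$. For a unit vector $\theta$,
$$E[(\rho-\rho_L)(YX^\top\theta)]\le\P(|X^\top\theta|\le1/L)\le1/L .$$
The proof of Proposition \ref{prop:loc}(i) therefore applies to $\wh{\mathcal E}$ on the unit sphere. For any $\nu>0$ and $K_0$ large, it gives, with probability going to $1$,
$$\mathcal E(\wh\theta)-\mathcal E(\theta_0)+\lambda_n|\wh\theta|_1\le2\nu+c_0 .$$
The excess risk $\mathcal E(\theta)-\mathcal E(\theta_0)$ equals $E[|2\sigma(X^\top\theta_0)-1|\,1\{(X^\top\theta)(X^\top\theta_0)<0\}]$. This is a fixed continuous function of the angle between $\theta$ and $\theta_0$, and it is positive on $(0,\pi]$.

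Let $\wh c=\wh\theta^\top\theta_0$ and $\wh\delta=\wh\theta/\wh c-\theta_0$, which is orthogonal to $\theta_0$. Take $\nu$ and $c_0$ small and $K_0$ large. Then, with probability going to $1$,
$$1/2\le\wh c\le1,\qquad N(\wh\delta)\le\eta/2,\qquad\lambda_n|\wh\theta|_1\le(\kappa\wedge1)/2 .$$

\noindent\textit{The penalty.} For $\delta\perp\theta_0$, let $\Pi_0(\delta)=\lambda_n|\theta_0+\delta|_1/|\theta_0+\delta|_2$ and $\Pi=\Pi_0\wedge2$. Since $|\theta_0+\delta'|_2\ge1$ for $\delta'\perp\theta_0$,
\begin{equation}\label{pen2}
\Pi_0(\delta')\le\lambda_n|\delta'-\delta|_1+\Pi_0(\delta)\frac{|\theta_0+\delta|_2}{|\theta_0+\delta'|_2}.
\end{equation}
The last ratio is at most $1+|\delta-\delta'|_2$, so $\Pi$ satisfies \eqref{pen}. The vector $\wh\delta$ minimizes $\wh R+\Pi_0$ over $\theta_0^\perp$, with a value at most $2$. It therefore also minimizes $\wh R+\Pi$.

\medskip
\noindent\textit{Coordinatewise bound.} Fix $j$ and let $\bar v=e_j-\theta_{0j}\theta_0$, so that $\wh\delta_j=\wh\delta^\top\bar v$. If $\bar v=0$, then $\wh\delta_j=0$. Otherwise let $v=\bar v/|\bar v|_2$ and $H=\{\theta_0,v\}^\perp$. This pair is admissible, because $s_0+1\le d/2$.

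Write $\wh\delta=\wh tv+\wh\gamma$ with $\wh\gamma\in H$. As $a_n|v|_1\le a_n\sqrt{s_0+1}\le1$, we have $|\wh t|\le\eta$ and $N(\wh\gamma)\le\eta$. Next, $|\theta_0+\wh\delta|_2^2=|\theta_0+\wh\gamma|_2^2+\wh t^2$ and $\Pi_0(\wh\delta)\le(\kappa\wedge1)/2$. By \eqref{pen2},
$$\Pi(\wh\gamma)\le\Pi(\wh\delta)+\lambda_n|v|_1|\wh t|+\kappa\wh t^2/4 .$$
Theorem \ref{th:key} then yields $\kappa\wh t^2/4\le\lambda_n|v|_1|\wh t|+C\lambda_n^2$. Since $|v|_1\ge1$, it follows that $|\wh t|\le C_0\lambda_n|v|_1$, with $C_0$ independent of $K_0$ and $c_0$. In other words, $|\wh\delta_j|\le C_0\lambda_n|\bar v|_1$. By a union bound, with probability going to $1$,
$$|\wh\theta_j-\wh c\,\theta_{0j}|\le C_0\lambda_n(1+\sqrt{s_0}\,|\theta_{0j}|)\qquad\text{for all }j .$$
Thus $\wt\theta$ vanishes outside the support of $\theta_0$, and $|\wt\theta-\wh c\,\theta_0|_2\le3C_0\sqrt{s_0}\lambda_n$. For $c_0$ small, this implies $\wt\theta\ne0$. Normalizing multiplies the bound by at most $2/\wh c\le4$, which concludes the proof.

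\end{document}
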